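# Polylogarithmic approximate dominating sets for convex ordered median problems on networks with bounded weight ratio or an excluded minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nickel and Puerto showed that the nodes and equilibrium points of a network with $n$ nodes and $m$ edges, $O(mn^2)$ points in all, contain an optimal single facility for every ordered median objective. We show that, for fixed $\varepsilon>0$, polylogarithmically many of these points contain a $(1+\varepsilon)$-optimal facility for every convex ordered median objective, provided that the positive node weights have bounded ratio $W$ or the network excludes a fixed minor. In the first case the best exponent of $\log n$ has order $\varepsilon^{-1}\log(W/\varepsilon)$ for $\varepsilon\le 1/24$. In the second case our exponent depends only on the excluded minor. Both results extend to any fixed number of facilities, with candidates taken from the whole network.

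**Keywords:** Location, networks, ordered median, finite dominating sets.

## 1 Introduction

Finite dominating sets have been a basic tool of location theory since Hakimi [8] proved that a median of a network can be found at a node (see [11]). Nickel and Puerto [15] found one set which serves all ordered median objectives at once, namely the nodes together with the equilibrium points. It has $O(mn^2)$ elements, and Kalcsics et al. [13] search it in $O(mn^2\log n)$ time. For several facilities, sets of polynomial size exist for special objectives [12, 18], but not in general [17].

In this paper we ask how many candidates remain necessary when a factor $\alpha>1$ may be lost. As in [15], the set must be chosen before the objective is known. Gupta, Moondra and Singh [7] call such sets portfolios. With equal weights, a single median achieves the factor 3 for all convex objectives [9]. For the $k$-centra alone, $O(\varepsilon^{-1}\log n)$ solutions achieve $1+\varepsilon$ [6]. For all convex objectives and the factor $1+\varepsilon$, the best bounds known to us are polynomial: $O(m/\varepsilon)$, by subdividing the edges evenly, and $n^{O(1/\varepsilon)}$ [4, 7]. The latter holds for arbitrary sets of cost vectors, and in that generality $n^{\Omega(1/\log\log n)}$ solutions can be necessary [7]. We use the metric structure to obtain polylogarithmic bounds.

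To be precise, let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes, $m$ edges and positive edge lengths. Let $\mathcal P(\mathcal G)$ be the set of all its points and $d$ the shortest path distance. Each node $v$ has a weight $w_v\ge0$. The nodes of positive weight form the nonempty set $D$ of *demand nodes*. The *weight ratio* $W$ is the largest positive weight divided by the smallest.

A solution is a tuple $X=(x_1,\dots,x_p)$ of points. The cost of a node $v$ is $z_v(X)=w_v\min_j d(v,x_j)$. If $d_{(1)}(X)\le\dots\le d_{(n)}(X)$ are the sorted costs, the ordered median function is

$$M_\lambda(X)=\sum_{i=1}^n\lambda_i d_{(i)}(X),\qquad \lambda\in\mathbb R^n_{\ge0}.$$

In the notation of [15], its minimization is the problem $p/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$. We call $\lambda$ *convex* if $\lambda_1\le\dots\le\lambda_n$. Let $c_k(X)$ be the mean of the $k$ largest costs. The functions $M_\lambda$ with convex $\lambda$ are exactly the nonnegative combinations of $c_1,\dots,c_n$. They include the median, center, cent-dian and $k$-centrum objectives.

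For nodes $u\ne v$, the solutions of $w_ud(u,x)=w_vd(v,x)$ on an edge form a bounded number of points and segments. Let $\mathcal{EQ}$ consist of all these points and the ends of all these segments. Theorem 2.1 of [15] states that, for $p=1$, the set $\mathcal V\cup\mathcal{EQ}$ contains a minimizer of $M_\lambda$ for every $\lambda\ge0$.

Fix a class of vectors $\lambda$. A set $C$ of solutions is *$\alpha$-dominating* if, for every $\lambda$ in the class,

$$\min_{Y\in C}M_\lambda(Y)\le\alpha\min_XM_\lambda(X).$$

We say that $Y$ *$\alpha$-covers* $X$ if $M_\lambda(Y)\le\alpha M_\lambda(X)$ for all $\lambda$ in the class simultaneously. An *$\alpha$-cover* of a set of solutions is a subset such that each solution in the set is $\alpha$-covered by a member of the subset. An $\alpha$-cover of all solutions is $\alpha$-dominating. For $p=1$, so is an $\alpha$-cover of $\mathcal V\cup\mathcal{EQ}$.

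For convex $\lambda$ and one facility, we obtain approximately dominating subsets of $\mathcal V\cup\mathcal{EQ}$ of the following sizes. All parameters other than $n$ are fixed.

| Networks | Factor | Number of candidates |
|---|---|---|
| $W=1$ | $\alpha\in(1,3]$ | $O\big((\log n)^{\lfloor\log_\alpha(2/(\alpha-1))\rfloor}\big)$ |
| weight ratio $W$ | $1+\varepsilon\le2$ | $O\big((\log n)^{O(\varepsilon^{-1}\log(2W/\varepsilon))}\big)$ |
| no $K_h$ minor ($h\ge4$), any weights | $1+\varepsilon\le2$ | $O\big((\log n)^{3(h-1)}\big)$ |

For $\varepsilon\le1/24$ the exponent in the second row is optimal up to an absolute constant factor. Compared with [15], we give up exactness, restrict $\lambda$, and restrict either the weights or the graph. We prove that polylogarithmic size is impossible if any one of these three concessions is dropped.

Section 2 treats the first row and the lower bounds. Section 3 proves the other two rows, for $p$ facilities and a wider class of vectors $\lambda$. Section 4 contains some concluding remarks.

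## 2 Small dominating sets for $1/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$

Throughout this section $p=1$ and the class is that of the convex vectors. Thus $y$ $\alpha$-covers $x$ if and only if $c_k(y)\le\alpha c_k(x)$ for all $k$. For $1<\alpha\le3$ define

$$\kappa(\alpha)=\Big\lfloor\log_\alpha\frac2{\alpha-1}\Big\rfloor .$$

The first proof uses a geometric grid of ranks, as in [4, 6], and the triangle inequality argument behind the factor 3 in [9].

**Theorem 2.1** *Let $W=1$ and $1<\alpha\le3$. Every set $Q$ with $\mathcal V\subseteq Q\subseteq\mathcal P(\mathcal G)$ has an $\alpha$-cover for the convex vectors with $O((\log n)^{\kappa(\alpha)})$ points, where the constant depends only on $\alpha$. In particular, $\mathcal V\cup\mathcal{EQ}$ contains an $\alpha$-dominating set of this size.*

**Proof.** Scale the positive weights to 1. For $k>|D|$ the function $c_k$ is a multiple of $c_{|D|}$, so in this proof we may write $n$ for $|D|$. The case $|D|=1$ is trivial. The sequence $c_k(x)$ is nonincreasing in $k$, and $kc_k(x)$ is nondecreasing. The triangle inequality gives

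$$|c_k(x)-c_k(y)|\le d(x,y)\le c_n(x)+c_n(y).\tag{1}$$

Let $o\in\mathcal V$ be a median and $\mu=c_n(o)>0$. Since $c_k(o)\le n\mu$ for all $k$, the point $o$ covers every $x$ with $c_n(x)\ge n\mu$. We put $o$ in the cover.

Write $\kappa=\kappa(\alpha)$ and $r=\kappa+1$, so that $\alpha^r(\alpha-1)>2$. Choose $\theta>1$ so close to 1 that $\gamma=\alpha/\theta$ satisfies $\gamma>\theta$ and $\gamma^r(\alpha-1)\ge2\theta$. The remaining points lie in the classes

$$Q_j=\{x\in Q:R_j\le c_n(x)<\theta R_j\},\qquad R_j=\mu\theta^j,\quad0\le j\le\log_\theta n .$$

Let $I=\{\min(n,\lfloor\theta^a\rfloor):a=0,1,\dots\}$. Then $|I|=O(\log n)$, and for each $k\le n$ there is $k'\in I$ with $k\le k'\le\theta k$. For $x\in Q_j$ put

$$\tau_i(x)=|\{k\in I:c_k(x)>\gamma^iR_j\}|,\qquad i=1,\dots,r.$$

The set counted here is an initial segment of $I$.

We claim that if $x,y\in Q_j$ and $\tau(y)\le\tau(x)$ componentwise, then $y$ $\alpha$-covers $x$. If $c_k(x)>\gamma^rR_j$, then (1) gives

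$$c_k(y)\le c_k(x)+2\theta R_j\le\alpha c_k(x).$$

Otherwise $\gamma^{i-1}R_j\le c_k(x)\le\gamma^iR_j$ for some $i\in\{1,\dots,r\}$. Then $c_{k'}(x)\le\gamma^iR_j$, and $\tau_i(y)\le\tau_i(x)$ implies $c_{k'}(y)\le\gamma^iR_j$. Hence

$$c_k(y)\le\theta c_{k'}(y)\le\theta\gamma^iR_j\le\alpha c_k(x),$$

which proves the claim. It therefore suffices to keep one point of $Q_j$ for each minimal vector in $\tau(Q_j)$.

To count these vectors, let $I_j$ be the set of $k\in I$ for which there are $x,y\in Q_j$ with $c_k(x)>\gamma R_j$ and $c_k(y)\le\gamma^rR_j$. A rank outside $I_j$ is counted by $\tau_i$ at all points of $Q_j$ or at none. So each $\tau_i$ takes at most $|I_j|+1$ values on $Q_j$. A minimal vector is determined by its first $r-1$ components, so there are at most $(|I_j|+1)^\kappa$ minimal vectors.

If $k\in I_j$, then (1) and $\mu\le\min\{c_k(o),R_j\}$ yield

$$\tfrac12(\gamma-\theta)R_j\le c_k(o)\le(\gamma^r+\theta+1)R_j .$$

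Thus each $k$ belongs to $O(1)$ sets $I_j$, and $\sum_j(|I_j|+1)=O(\log n)$. For $\kappa\ge1$ it follows that $\sum_j(|I_j|+1)^\kappa=O((\log n)^\kappa)$.

If $\kappa=0$, then $\alpha>2$ and each class contributes at most one point. By (1) we have $c_k(o)\le2c_k(x)+\mu$, so $o$ covers every $x$ with $c_n(x)\ge\mu/(\alpha-2)$. Only $O(1)$ classes remain. $\square$

The next theorem shows that the exponent must grow as $\alpha$ tends to 1, and also as $W$ grows.

**Theorem 2.2** *In each of the following cases there are networks with arbitrarily large $n$ on which the stated bound holds for the convex vectors. The implied constants may depend on $\varepsilon$, $W$ and $\alpha$.*

1. *Let $0<\varepsilon\le1/24$ and $W\ge1$. With weight ratio at most $W$, every $(1+\varepsilon)$-dominating set has $\Omega((\log n)^{a})$ points, where $a=\frac1{96\varepsilon}\ln\frac W{12\varepsilon}$.*
2. *Let $0<\varepsilon\le1/24$. With unrestricted weights, every $(1+\varepsilon)$-dominating set has $n^{\Omega(1)}$ points.*
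3. *Let $1<\alpha<2$, and let $\kappa'$ be the largest integer with $\alpha^{\kappa'}(\alpha-1)<3-\alpha$. With $W=1$, every $\alpha$-cover of $\mathcal P(\mathcal G)$ has $\Omega((\log n)^{\kappa'})$ points. Moreover $\kappa'\ge\kappa(\alpha)-1$.*

**Proof.** All parts use one construction. Take $1<\beta\le2$, integers $r,L\ge1$ and $B\ge3$, and a nonempty set $F\subseteq\{1,\dots,L\}^r$. For each level $i=1,\dots,r$ take numbers $\omega_i,b_i\ge1$ with $\omega_ib_i=\beta^{i-1}$ and $(\beta-1)b_i\le2$.

For $i\le r$ and $j\le L$ create a group of demand nodes of weight $\omega_i$. This group has number $t=t(i,j)=(r-i)L+j$ and contains $B^t+1$ nodes. For each $\tau\in F$ create a node $x_\tau$ of weight zero. Join it to every node of group $t(i,j)$ by an edge of length $\beta b_i$ if $j<\tau_i$, and of length $b_i$ otherwise. The graph is bipartite, and $\log n=O(rL\log B)$.

Each edge is a shortest path, because any other path between its ends has length at least $2+b_i\ge\beta b_i$. Hence at $x_\tau$ the nodes of group $t=t(i,j)$ have cost

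$$\zeta_t(\tau)=\begin{cases}\beta^i&\text{if }j<\tau_i,\\ \beta^{i-1}&\text{otherwise.}\end{cases}$$

Since $1\le\zeta_t(\tau)/\zeta_{t+1}(\tau)\le2$, we get

$$c_{B^t}(x_\tau)\le\Big(1+2\sum_{k\ge1}(2/B)^k\Big)\zeta_t(\tau)=\Big(1+\frac4{B-2}\Big)\zeta_t(\tau).\tag{2}$$

Now let $y$ lie on an edge $[x_\sigma,g]$, at distance $s$ from $g$ along this edge, and suppose that $s+1\ge(\beta-1)b_i$ for all $i$. Let $g'\ne g$ be a demand node of level $i$. A path from $y$ to $g'$ which leaves the edge at $g$ has length at least $s+1+b_i\ge\beta b_i$. Every other path passes through $x_\sigma$. So $d(y,g')\ge d(x_\sigma,g')$. As group $t$ has at least $B^t$ nodes other than $g$,

$$c_{B^t}(y)\ge\zeta_t(\sigma)\quad\text{for all }t.\tag{3}$$

*Part 1.* Put $\beta=1+12\varepsilon$ and $B=\lceil4/\varepsilon\rceil+2$. Let $r=2u$ be the largest even integer with $\beta^{r-1}(\beta-1)\le W$. Then $u\ge1$ and

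$$u\ge\tfrac14\log_\beta\frac W{12\varepsilon}\ge2a .$$

Choose $b_i=\min\{\beta^{i-1},1/(\beta-1)\}$. Then $1\le\omega_i\le W$, and every point $y$ satisfies (3) for some $\sigma\in F$. Let $F$ consist of the $L^u$ vectors with $\tau_{2k-1}+\tau_{2k}=L+1$ for $k=1,\dots,u$.

For $\tau\in F$ consider the convex ordered median function

$$f_\tau=\frac1r\sum_{i=1}^r\beta^{1-i}c_{B^{t(i,\tau_i)}} .$$

By (2), $f_\tau(x_\tau)\le1+\varepsilon$. If $\sigma$ and $\tau$ differ in $k$ of the $u$ pairs of components, then $\tau_i<\sigma_i$ for exactly $k$ indices $i$. So (3) gives $f_\tau(y)\ge1+6\varepsilon k/u$.

If $y$ is $(1+\varepsilon)$-optimal for $f_\tau$, then $f_\tau(y)\le(1+\varepsilon)^2\le1+3\varepsilon$, whence $k\le u/2$. One point therefore serves at most $2^uL^{u/2}$ of the $L^u$ functions. A dominating set needs at least $(L/4)^{u/2}$ points, and we let $L\to\infty$.

*Part 2.* In Part 1 fix $L=16$ and let $W$, and hence $u$, tend to infinity. We need $2^u$ points, while $\log n=O(u)$.

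*Part 3.* For $1<\alpha<2$ we have $\alpha^{\kappa(\alpha)-1}(\alpha-1)\le2/\alpha<3-\alpha$, so $\kappa'\ge\kappa(\alpha)-1\ge0$. Put $r=\kappa'+1$. Choose $\beta\in(\alpha,2)$ and $B$ such that

$$\beta^{r-1}(\beta-1)\le3-\beta,\qquad\alpha\Big(1+\frac4{B-2}\Big)<\beta .$$

Take $\omega_i=1$ and $b_i=\beta^{i-1}$. Let $F$ consist of at least $L^{r-1}/r$ vectors with the same component sum. Add a last group, with number $t_0=rL+1$ and $B^{t_0}+1$ nodes of weight 1, joined to all $x_\tau$ by edges of length 1. With $\zeta_{t_0}=1$, the arguments for (2) and (3) remain valid.

Suppose that $y\in[x_\sigma,g]$ $\alpha$-covers $x_\tau$. By (2), $c_{B^{t_0}}(y)<\beta$, so some node $g'\ne g$ of the last group has $d(y,g')<\beta<2$. A shortest path to $g'$ must leave the edge at $x_\sigma$. Thus $y$ is less than $\beta-1$ from $x_\sigma$ along the edge. This gives $s+1>3-\beta$, so (3) applies.

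If $\sigma\ne\tau$, then $\tau_i<\sigma_i$ for some $i$. For $t=t(i,\tau_i)$ we obtain $c_{B^t}(y)\ge\beta^i>\alpha c_{B^t}(x_\tau)$, a contradiction. So each point covers at most one $x_\tau$, and we let $L\to\infty$. $\square$

Three further limits already appear on paths with unit weights. We identify such a path with an interval of the real line.

**Counterexample 1 (exact optima need $\Omega(n^2)$ points).** Let $b\ge2$. Place nodes at $-(b^2+i)$ for $i=1,\dots,b+2$, at $b^2+jb$ for $j=1,\dots,b$, and at $10b^2$. On $(-b^2,b^2)$ the function $c_1$ has slope $-1$ and $c_n$ has slope $1/n$. At each of the $b^2$ points $(jb-i)/2$ with $1\le i,j\le b$, one increasing and one decreasing distance cross, so some $c_k$ has a kink. Adding a suitable nonnegative multiple of $c_1$ or $c_n$ makes the left slope negative and the right slope positive. The resulting function is convex on the path, so this point is its only minimizer.

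**Counterexample 2 (every factor $\alpha<2$ needs $\Omega(\log n)$ points).** Choose an integer $\Gamma>2$ with $\alpha(\frac12+\frac1{\Gamma-1})<1-\frac2\Gamma$. For $j=1,\dots,J+1$ place $\Gamma^{2j}$ nodes at $\Gamma^{-j}$. For $j\le J$ and $k=\Gamma^{2j}$ we have

$$c_k(\Gamma^{-j}/2)\le\Big(\frac12+\frac1{\Gamma-1}\Big)\Gamma^{-j},\qquad c_k(y)\ge|y-\Gamma^{-j}| .$$

So the $\alpha$-optimal points for $c_k$ lie in $(2\Gamma^{-j-1},2\Gamma^{-j})$, and these $J$ intervals are disjoint. The conclusion persists when coinciding nodes are moved slightly apart.

**Counterexample 3 (unrestricted $\lambda\ge0$ needs $\Omega(\sqrt n)$ points for every $\alpha$).** Let $\Gamma>\alpha b$. For $k=2,\dots,b$ place a cluster of $k$ nodes with spacing $\Gamma^k$, leaving gaps of length $\Gamma^{b+1}$ between clusters. The minimum of $d_{(k)}$ is at most $b\Gamma^k/2$. An $\alpha$-optimal point thus has $k$ nodes at distance less than $\Gamma^{k+1}/2$, and these must form cluster $k$. Different values of $k$ need different points.

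For $W=1$ and convex $\lambda$, the worst-case size of a smallest $\alpha$-dominating set is therefore bounded for $\alpha>2$ and unbounded for $\alpha<2$. It is $\Theta(\log n)$ for $1.7\le\alpha<2$, since $\kappa(\alpha)=1$ in this range.

For $Q=\mathcal V\cup\mathcal{EQ}$ and fixed $\alpha$, the proof of Theorem 2.1 is a polynomial procedure. Once the sorted costs of the retained points are stored, an $\alpha$-optimal location for any convex $\lambda$ is found in $O(n(\log n)^{\kappa(\alpha)})$ operations.

## 3 Extension to $p/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$

We now allow $p\ge1$ facilities, unequal weights and some nonconvex objectives. Put $\Lambda(k)=\lambda_n+\dots+\lambda_{n-k+1}$ and $\Lambda(0)=0$. For $q\ge1$ let $\mathcal L_q$ be the class of all $\lambda\ge0$ for which $\Lambda(k)/k^q$ is nonincreasing on $\{1,\dots,n\}$. The convex vectors belong to $\mathcal L_1$. By Bernoulli's inequality, $\mathcal L_q$ also contains every vector with $\max_i\lambda_i\le q\min_i\lambda_i$, monotone or not.

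Let $N_X(s)$ be the number of nodes with $z_v(X)>s$. For $\lambda\in\mathcal L_q$ we have

$$M_\lambda(X)=\int_0^\infty\Lambda(N_X(s))\,ds,\qquad\lambda_nd_{(n)}(X)\le M_\lambda(X)\le n^q\lambda_nd_{(n)}(X).\tag{4}$$

Fix $0<\varepsilon\le1$ and a nonempty compact set $Q\subseteq\mathcal P(\mathcal G)$. The cases of interest are $Q=\mathcal P(\mathcal G)$ and, for $p=1$, $Q=\mathcal V\cup\mathcal{EQ}$. Scale the weights so that the smallest positive one is 1.

Let $X^*$ minimize $d_{(n)}$ on $Q^p$, with value $z^*$. If $z^*=0$, then $X^*$ covers every solution, so assume $z^*>0$. Put $Z=n^qz^*$, and call $X\in Q^p$ *admissible* if $d_{(n)}(X)\le Z$. By (4), $X^*$ covers every solution in $Q^p$ which is not admissible. Define

$$\eta=\varepsilon/6,\qquad\delta=\eta/q,\qquad s_t=\eta n^{-q}z^*(1+\eta)^t,\qquad S=\{s_1,\dots,s_T\},$$

where $T$ is the least index with $s_T\ge Z$. Then $T=O(q\varepsilon^{-1}\log(n/\varepsilon))$.

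**Lemma 3.1** *If $X$ is admissible and $N_Y((1+\eta)s)\le(1+\delta)N_X(s)$ for all $s\in S$, then $Y$ $(1+\varepsilon)$-covers $X$ for $\mathcal L_q$.*

**Proof.** Let $\lambda\in\mathcal L_q$. Since $(1+\delta)^q\le e^\eta$, the hypothesis gives $\Lambda(N_Y(s_{t+1}))\le e^\eta\Lambda(N_X(s_t))$ for $1\le t\le T$. It also gives $N_Y(s_{T+1})=0$. Using (4) and $s_{t+2}-s_{t+1}=(1+\eta)^2(s_t-s_{t-1})$, we obtain

$$M_\lambda(Y)\le s_2n^q\lambda_n+\sum_{t=1}^T(s_{t+2}-s_{t+1})\Lambda(N_Y(s_{t+1}))\le(1+\eta)^2(\eta+e^\eta)M_\lambda(X).$$

The factor on the right is convex in $\eta$, equals 1 at $\eta=0$, and is less than 2 at $\eta=1/6$. So it is at most $1+6\eta$. $\square$

The idea of the next proof is that the exact position of a facility matters only in a short range of scales. Below this range the facility serves few nodes, and above it the facility can be replaced by one of a few anchor points. Comparing a cluster with the demand that is still unserved is familiar from clustering algorithms such as [14].

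**Theorem 3.2** *Let $p\ge1$, $q\ge1$ and $0<\varepsilon\le1$.*

1. *On a network with weight ratio $W$, the set $Q^p$ has a $(1+\varepsilon)$-cover for $\mathcal L_q$ with at most*
$$\big(2pq\varepsilon^{-1}\log_2n\big)^{O(p\varepsilon^{-1}\log(2W/\varepsilon))}$$
*solutions. The constant in the exponent is absolute.*
2. *For fixed $p$, $W$ and $\varepsilon\le1/24$, there are arbitrarily large networks with weight ratio at most $W$ on which every $(1+\varepsilon)$-dominating set for the convex vectors has $\Omega((\log n)^{pa})$ solutions, where $a=\frac1{96\varepsilon}\ln\frac W{12\varepsilon}$.*

**Proof.** *Part 1.* Let $D(x,s)$ be the set of demand nodes within distance $s$ of $x$. Let $U_X(s)$ be the number of demand nodes outside $\bigcup_jD(x_j,s)$. Since positive weights are at least 1, $U_X(s)\le N_X(s)$. For admissible $X$ let $\rho_j(X)$ be the least $s\in S$ with

$$|D(x_j,s)|>\frac\delta p\,U_X(s),$$

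or $\infty$ if there is none.

We first construct a set $A$ of at most $(3p/\delta)(2+\log_2n)$ anchors such that

$$d(x_j,A)\le2\rho_j(X)\quad\text{whenever }\rho_j(X)<\infty.\tag{5}$$

Classify the pairs $(X,j)$ with finite $\rho_j=\rho_j(X)$ by a number $k$. It is 0 if $U_X(\rho_j)=0$, and otherwise it is the power of two with $k\le U_X(\rho_j)<2k$. There are at most $2+\log_2n$ classes.

In one class take a pair $(X',j')$ with the smallest radius $\rho$, and add the $p$ points of $X'$ to $A$. Let $D_0$ be the set of demand nodes farther than $\rho$ from $X'$. If $(X,j)$ is in the class and $D(x_j,\rho_j)\not\subseteq D_0$, then $d(x_j,X')\le\rho_j+\rho\le2\rho_j$. For $k=0$ this settles all pairs, since $D_0$ is empty and $D(x_j,\rho_j)$ is not.

For $k\ge1$, the remaining sets $D(x_j,\rho_j)$ lie in $D_0$ and have more than $\delta k/p$ elements, while $|D_0|<2k$. Repeatedly choose one of smallest radius among those disjoint from all sets already chosen, and add its center to $A$. At most $2p/\delta$ sets are chosen. Each remaining set meets a chosen set of no larger radius, which proves (5).

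The *windows* of an admissible $X$ are the intervals $[\rho_j,4W\rho_j/\eta]$ with $\rho_j<\infty$. Its *signature* records:

- the radii $\rho_1,\dots,\rho_p$;
- for each finite $\rho_j$, an anchor within $2\rho_j$ of $x_j$;
- for each $s\in S$ in a window, the value $\lfloor\log_{1+\delta}N_X(s)\rfloor$, taken as $-\infty$ if $N_X(s)=0$.

A signature has $O(p\varepsilon^{-1}\log(2W/\varepsilon))$ entries, each with $(2pq\varepsilon^{-1}\log_2n)^{O(1)}$ possible values. We keep $X^*$ and one solution for each signature which occurs.

It remains to verify the hypothesis of Lemma 3.1 when $X$ and $Y$ have the same signature. For $s$ in a window it is immediate. Let $s\in S$ lie in no window, and consider a demand node $v$ with $w_vd(v,x_j)\le s$ for some $j$.

If $\rho_j\le s$, then $4W\rho_j\le\eta s$. The common anchor gives $d(x_j,y_j)\le4\rho_j$, so $z_v(Y)\le(1+\eta)s$. If $\rho_j>s$, then $v$ belongs to $D(x_j,s)$, which has at most $(\delta/p)N_X(s)$ elements. Summing over $j$, at most $\delta N_X(s)$ nodes have both $z_v(X)\le s$ and $z_v(Y)>(1+\eta)s$. This is the required inequality.

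*Part 2.* Take $\beta,B,r=2u,F,\omega_i,b_i$ from Part 1 of Theorem 2.2. Use $pr$ levels, with $\omega_{kr+i}=\omega_i$ and $b_{kr+i}=\beta^{kr}b_i$ for $0\le k<p$. The groups now have numbers $t(i,j)=(pr-i)L+j$ and sizes $B^t+1$. Block $k$ consists of levels $kr+1,\dots,kr+r$ and its own copy of the nodes $x_\tau$, $\tau\in F$, joined as before. Link consecutive blocks by one very long edge between nodes of weight zero.

A vector $\tau\in F^p$ specifies one facility in each block, and this solution satisfies (2). Define $f_\tau$ with $pr$ in place of $r$. If $f_\tau(Y)\le(1+\varepsilon)^2$, then $d_{(n)}(Y)$ is bounded independently of the length of the links. For sufficiently long links, each block is therefore served by exactly one facility of $Y$, which serves no other block. A facility on a link can be moved to the end of the link in its block without raising any cost.

All edges of block $k$ have length at least $\beta^{kr}$. So the argument for (3) applies in each block after scaling, and $Y$ satisfies (3) for some $\sigma\in F^p$ depending only on $Y$. The earlier count, with $pu$ pairs in place of $u$, shows that $(L/4)^{pu/2}$ solutions are needed. As $\log n=O(L)$, the result follows. $\square$

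By Theorem 2.2, the weight ratio cannot be removed from Theorem 3.2 on general networks. It can be removed when a minor is excluded. We need two published results.

**(BP)** (Bourneuf and Pilipczuk [3, Theorem 1.2], extending [1].) For all $h$ and $\xi>0$ there is a number $\ell_0(h,\xi)$ with the following property. Let $(y_1,v_1),\dots,(y_\ell,v_\ell)$ be pairs of nodes of an edge-weighted graph without a $K_h$ minor, and let $\rho>0$. If $d(v_j,y_i)\le\rho$ for all $j<i$ and $d(v_i,y_i)>(1+\xi)\rho$ for all $i$, then $\ell\le\ell_0(h,\xi)$.

**(H)** (Haussler [10].) Let a family of subsets of a finite probability space have VC-dimension at most $b$, and let $0<\xi\le1$. If the symmetric difference of any two members has measure greater than $\xi$, then the family has at most $e(b+1)(2e/\xi)^b$ members.

Three known techniques also enter the proof. Step 1 is the greedy selection of Plesník [16]. Step 3 adapts the peeling of Agarwal, Har-Peled and Yu [2]. The bound on the VC-dimension in Step 4 follows the idea of Chepoi, Estellon and Vaxès [5].

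**Theorem 3.3** *Let $\mathcal G$ have no $K_h$ minor, where $h\ge4$, and let the nonnegative node weights be arbitrary. There is a set $C\subseteq Q$ of $O((\log n)^{3(h-1)})$ points such that $C^p$ is a $(1+\varepsilon)$-cover of $Q^p$ for $\mathcal L_q$. The constant depends only on $h,p,q$ and $\varepsilon$.*

**Proof.** Subdividing edges creates no $K_h$ minor, so any finite set of points may be treated as nodes.

*Step 1: bounding the largest cost.* Scan the demand nodes in order of nonincreasing weight. Declare $v$ a *guard* if $w_vd(v,g)>2Z$ for all earlier guards $g$. Two guards cannot be served by the same facility of $X^*$, so there are at most $p$ guards. Every demand node $v$ has a guard $g$ with $w_g\ge w_v$ and $w_vd(v,g)\le2Z$. Hence a solution which serves all guards at cost at most $Z$ belongs to

$$\mathcal Y=\{Y\in Q^p:d_{(n)}(Y)\le3Z\}.$$

*Step 2: ladders are short.* Fix $s\in S$. A *ladder* is a sequence $(Y_1,v_1),\dots,(Y_\ell,v_\ell)$ in $\mathcal Y\times D$ with

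$$z_{v_j}(Y_i)\le s\quad(j<i),\qquad z_{v_i}(Y_i)>(1+\eta)s .$$

We claim that $\ell=O(\log n)$. Suppose that $v_i$ and $v_j$, with $i,j<\ell$, are served by the same facility of $Y_\ell$. Then

$$(1+\eta)s<w_{v_j}\big(d(v_j,v_i)+d(v_i,Y_j)\big)\le s+\frac{w_{v_j}}{w_{v_i}}(s+3Z).$$

So $w_{v_i}/w_{v_j}<(s+3Z)/(\eta s)=O(n^{2q})$. As $Y_\ell$ has $p$ facilities, the weights of $v_1,\dots,v_{\ell-1}$ lie in $O(\log n)$ intervals of the form $[w,(1+\eta/3)w]$.

Consider the subsequence belonging to one interval, and put $\rho=s/w$. In it $d(v_j,Y_i)\le\rho$ for $j<i$, and $d(v_i,Y_i)>(1+\eta/3)\rho$. Some facility $y$ of its last solution is within $\rho$ of at least a fraction $1/p$ of the earlier nodes. Record $y$ together with the last node, retain only those earlier pairs, and repeat. In their original order, the recorded pairs satisfy the hypothesis of (BP). So the subsequence has length at most $1+p+\dots+p^{\ell_0-1}$, where $\ell_0=\ell_0(h,\eta/3)$. This proves the claim.

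*Step 3: peeling.* For $D'\subseteq D$, take a ladder with nodes in $D'$ which cannot be extended at its end. Its $O(\log n)$ nodes have the following property: if $Y\in\mathcal Y$ gives some node of $D'$ a cost above $(1+\eta)s$, then it gives some node of the ladder a cost above $s$.

Let $A_1(s)$ be such a set of nodes for $D'=D$. For $i=2,\dots,n$ let $A_i(s)$ be such a set for $D'=D\setminus\bigcup_{j<i}A_j(s)$. These sets are disjoint, and some may be empty. For $Y\in\mathcal Y$ and $k=N_Y((1+\eta)s)$ we have

$$\big|\{v\in A_1(s)\cup\dots\cup A_k(s):z_v(Y)>s\}\big|\ge k.\tag{6}$$

This is clear if all $k$ nodes of cost above $(1+\eta)s$ lie in the union. Otherwise one of them belongs to $D'$ in each of the first $k$ rounds, and then each of the $k$ sets contributes a node.

*Step 4: choice of $C$.* For $s\in S$ and $v\in A_i(s)$, place mass $1/i$ on the pair $(v,s)$. For each guard $g$, place an additional mass 1 on $(g,Z)$. Let $\Omega$ be the set of all these pairs. Since $|S|=O(\log n)$, the total mass lies between 1 and $O(\log^3n)$. For $x\in Q$ put

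$$H(x)=\{(v,s)\in\Omega:w_vd(v,x)\le s\}.$$

This family has VC-dimension at most $h-1$. To see this, suppose that pairs $(u_i,r_i)$, $i=1,\dots,h$, are shattered, and put $\phi_i(x)=d(u_i,x)-r_i/w_{u_i}$. For $i\le j$ choose a point $x_{ij}$ at which $\phi_i,\phi_j\le0$ and all other $\phi_k>0$, and make it a node. Assign each node to cell $i$, where $i$ is the least index minimizing $\phi_i$ at that node. If $y$ lies on a shortest path from $x$ to $u_i$, then

$$\phi_k(y)-\phi_i(y)\ge\phi_k(x)-\phi_i(x)\quad\text{for all }k.$$

Hence cell $i$, which contains $x_{ii}$, contains $u_i$ and is connected. By the same inequality, shortest paths from $x_{ij}$ to $u_i$ and to $u_j$ stay in cells $i$ and $j$. So any two cells are adjacent. This gives a $K_h$ minor, a contradiction.

Choose a maximal set $C_0\subseteq Q$ for which the sets $H(x)$, $x\in C_0$, have pairwise symmetric differences of mass greater than $\delta/(2p)$. Normalizing the mass and applying (H) gives $|C_0|=O((\log n)^{3(h-1)})$. Let $C$ consist of $C_0$ and the points of $X^*$.

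*Step 5: verification.* Let $X$ be admissible. By maximality, for each $j$ there is $y_j\in C_0$ such that $H(x_j)\setminus H(y_j)$ has mass at most $\delta/(2p)$. Put $Y=(y_1,\dots,y_p)$. The pairs $(v,s)\in\Omega$ with $z_v(X)\le s<z_v(Y)$ then have total mass at most $\delta/2<1$. So no guard pair $(g,Z)$ is among them, and $Y\in\mathcal Y$ by Step 1.

Let $s\in S$ and suppose that $k=N_Y((1+\eta)s)$ is positive. By (6) there are $k$ nodes $v$ with $z_v(Y)>s$ whose pairs $(v,s)$ have mass at least $1/k$. At most $\delta k/2$ of them have $z_v(X)\le s$. Thus $N_X(s)\ge(1-\delta/2)k$, which gives $k\le(1+\delta)N_X(s)$. Lemma 3.1 completes the proof. $\square$

In particular, for fixed $p$ and $\varepsilon$, every planar network with arbitrary weights has $O(\log^{12}n)$ points from which a $(1+\varepsilon)$-optimal $p$-facility solution can be formed for every convex $\lambda$. For $p=1$ these points can be taken from $\mathcal V\cup\mathcal{EQ}$.

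## 4 Conclusions

An exact dominating set for all convex ordered median objectives can need quadratically many points, even on a path. Once a fixed relative error is allowed, polylogarithmically many nodes and equilibrium points suffice, provided that the weight ratio is bounded or a minor is excluded. For bounded weight ratio, fixed $p$ and $\varepsilon\le1/24$, the best exponent of $\log n$ in the number of solutions has order $p\varepsilon^{-1}\log(W/\varepsilon)$. For equal weights, one facility and $1<\alpha<2$, the exponent for covers is determined to within one.

These bounds are asymptotic, and their constants are large for small $\varepsilon$. On planar networks the best exponent lies between 1 and 12, by Counterexample 2 and Theorem 3.3, and we do not know its value. The lower bound of Theorem 3.2 counts $p$-facility solutions. It remains open whether the exponent must also grow with $p$ when only the candidate points are counted.
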